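# A strong law of large numbers for the areas and tangent planes of graphs of integrably bounded random monotone mappings

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

The graphical law of large numbers (LLN) of Norkin and Wets [1] locates the graph of a sample average $S^\nu=\nu^{-1}\sum_{i\le\nu}S(\xi_i,\cdot)$ of outer semicontinuous (osc), integrably bounded random mappings. Almost surely (a.s.), this graph set-converges to the graph of the convexified expectation $\bar S$. Their Example 3.4 shows how much the limit can forget. There $S(\xi,\cdot)$ is a unit step at a uniform point of $[0,1]$, with the jump filled in. Every $\operatorname{gph}S^\nu$ is a staircase of length $2$, while the limit is a diagonal of length $\sqrt2$.

We ask whether the area of the graph obeys an LLN of its own, and whether the distribution of its tangent planes does. The tangent planes encode the derivative in $p$ of the solution of $p\in x+S^\nu(x)$, so the question also concerns the consistency of sensitivities computed from a sample. Monotone mappings on $\mathbb R^n$ are the natural setting, since their graphs are $n$-dimensional Lipschitz manifolds.

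For convex-valued, osc, monotone random mappings with an integrable bound on a bounded open convex set, we prove three things.

First, the areas and the distributions of tangent planes converge a.s. to nonrandom limits. Nothing else is assumed about the mappings or their expectation.

Second, the limit is explicit off the vertical part of $\operatorname{gph}\bar S$. Let $A(x)$ be the expected pointwise derivative, and let $\beta_x$ be the mean density of the singular part of the derivative, sorted by direction. If $\operatorname{gph}\bar S$ has no vertical part, for instance if $\bar S$ is locally Lipschitz, the area over a Borel set $E$ tends to

$$\int_E\ \sum_{k=0}^n\frac1{k!}\int |e_1\wedge\dots\wedge e_k|^2\,\det\big(I+A_L^\top A_L\big)^{1/2}\,\beta_x(de_1)\cdots\beta_x(de_k)\,dx, \tag{1}$$

where $A_L$ is the compression of $A(x)$ to $L=\{e_1,\dots,e_k\}^\perp$. On the vertical part we prove that the limit exists but give no formula.

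Third, when there is no vertical part, the areas converge to those of $\operatorname{gph}\bar S$ if and only if almost every sampled mapping lies in the Sobolev space $W^{1,1}$. The largest possible ratio of the two areas is $2^{n/2}$.

Earlier laws, from Artstein and Vitale [2] and Shapiro and Xu [3] onward, describe the position of the sets or graphs. This is also true of Salim's law for monotone operators [4], the rates of Davis and Drusvyatskiy [5], the positive and negative uniform results of Tian and Royset [6, 7], and Le's stability theorem [8]. Alberti and Ambrosio [9] treat monotone graphs as currents. Their continuity results control functionals that are linear in the tangent $n$-vector, and yield only lower semicontinuity of the area.

Closest in technique is the work of Areces, Duchi and Sommers [10]. They apply the area formula to a sample average of monotone operators and expand its Jacobian, in order to bound the residual at a randomly tilted solution. The term $k=n$ of (1) is akin to Knight's limit law for the basic solution of quantile regression [11]. We know of no earlier LLN for the area or the tangent planes.

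For $n=1$, formula (1) follows quickly from the Lebesgue decomposition. In higher dimensions, part of the area lies over the intersections of the singular sets of up to $n$ summands, and these sets may be of Cantor type. To prove existence, we parametrize the graphs of all positive combinations of given mappings simultaneously, with densities polynomial in the weights. To identify the limit, we bound the contribution of each intersection from below and show that these bounds exhaust the available mass.

Section 2 fixes notation and proves two lemmas on sums. Section 3 recalls the limit theorems we use. Section 4 proves that the limit exists, and Section 5 computes it and gives examples.

# 2 Notation, definitions and preliminaries

## 2.1 Monotone mappings

Let $U\subset\mathbb R^n$ be bounded, open and convex. We write $|E|$ for Lebesgue measure and $\mathbb B$ for the unit ball, and use the Frobenius norm for matrices. A matrix $M$ is *monotone* if $\langle Mu,u\rangle\ge0$ for all $u$. In that case $\ker M=\ker M^\top$ and $\det(I+M)\ge1$. For a subspace $L$, let $P_L$ be the orthogonal projection and $M_L=P_LM|_L$. A determinant on the zero space equals $1$.

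Let $\mathcal M$ be the convex cone of monotone osc mappings $S:U\rightrightarrows\mathbb R^n$ with nonempty convex values and $\|S\|:=\sup\{|y|: y\in S(U)\}<\infty$. The following facts can be found in [9], [12, Ch. 12] and [13, Ch. 21].

Each $S\in\mathcal M$ is the restriction to $U$ of an everywhere defined maximal monotone mapping with the same bound. Its *resolvent* $X=(I+S)^{-1}$ is firmly nonexpansive on the bounded open set $\Omega_S=(I+S)(U)$, and $p\mapsto(X(p),p-X(p))$ parametrizes $\operatorname{gph}S$. For almost every $p$, the derivative $Z=\nabla X(p)$ exists and lies in the compact convex set

$$\mathcal Z=\{Z:\ |Zu|^2\le\langle Zu,u\rangle\ \text{ for all }u\}.$$

The tangent plane is then $\{(Zu,u-Zu):u\in\mathbb R^n\}$, and it determines $Z$.

**2.1 Definition** (distribution of tangent planes). *Let $m_S$ be the image of Lebesgue measure on $\Omega_S$ under $p\mapsto(x,y,Z)=(X(p),p-X(p),\nabla X(p))$. Let $\mu_S(E)=|(I+S)(E)|$ be its $x$-marginal. The graph has* no vertical part *if $\mu_S$ is absolutely continuous.*

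By the area formula, the $n$-dimensional Hausdorff measure of $\operatorname{gph}S\cap(E\times\mathbb R^n)$ is

$$\operatorname{area}(S,E)=\int_{x\in E}j(Z)\,dm_S,\qquad j(Z)=\det\big(Z^\top Z+(I-Z)^\top(I-Z)\big)^{1/2}\in[2^{-n/2},1]. \tag{2}$$

Weak convergence of the measures $m_S$ is thus convergence of the graphs as varifolds. We write $m_S|E$ for the restriction to $\{x\in E\}$.

A mapping $S\in\mathcal M$ is single-valued almost everywhere. Its mollification $S_\varepsilon=S*\varphi_\varepsilon$ is smooth and monotone, and $S_\varepsilon(x)\in\operatorname{cl}\operatorname{con}S(x+\varepsilon\mathbb B)$. Hence the limit points over $U$ of the graphs of $S_\varepsilon$ lie in $\operatorname{gph}S$, and for compact $K\subset U$,

$$\limsup_{\varepsilon\to0}\int_K\det(I+\nabla S_\varepsilon)\,dx=\limsup_{\varepsilon\to0}|(I+S_\varepsilon)(K)|\le\mu_S(K). \tag{3}$$

We call $S$ *differentiable* at $x$ if $S(x)$ is a singleton and $S(x+h)\subset S(x)+\nabla S(x)h+o(|h|)\mathbb B$. This holds almost everywhere. The distributional derivative $DS$ is a measure with values in the monotone matrices, and $|DS|(U)\le C\|S\|$.

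Let $\mathbb P$ be the set of unit vectors modulo sign. We say that $x\in\operatorname{sing}S$, with *direction* $e=e(x)\in\mathbb P$, if as $r\to0$,

$$r^{-n}|DS|(x+r\mathbb B)\to\infty,\qquad \big|DS-(e\otimes e)|DS|\big|(x+r\mathbb B)=o\big(|DS|(x+r\mathbb B)\big).$$

The set $\operatorname{sing}S$ is Lebesgue null. Alberti's theorem [14] states that the singular part $D^sS$ has a density of rank one with respect to $|D^sS|$. A monotone matrix of rank one and norm one has the form $e\otimes e$. By differentiation of measures, $|D^sS|$ is therefore carried by $\operatorname{sing}S$, and

$$DS=\nabla S\,dx+(e\otimes e)\,|D^sS|. \tag{4}$$

## 2.2 Tangent planes of sums

**2.2 Lemma** (change of variables). *Let $S,T\in\mathcal M$ and $t>0$. Suppose $T$ is differentiable at every point of a Borel set $E$. With $X$ the resolvent of $S$, write $x=X(q)$, $Z=\nabla X(q)$, $M=\nabla T(x)$ and $G=(I+M)Z+t(I-Z)$. Then for Borel $\Phi\ge0$,*

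$$\int_{x\in E}\Phi\,dm_{T+tS}=\int_{X^{-1}(E)}\Phi\big(x,\,T(x)+t(q-x),\,ZG^{-1}\big)\det G\,dq. \tag{5}$$

*If $Z=P_LZP_L$ and $L$ has codimension $k$, then*

$$G_L=(I+M_L)Z_L+t(I-Z_L),\qquad \det G=t^k\det G_L,\qquad ZG^{-1}=Z_LG_L^{-1}P_L. \tag{6}$$

**Proof.** For any monotone $M$ and any $Z\in\mathcal Z$ we have $\langle Gu,Zu\rangle\ge|Zu|^2$. So $Gu=0$ forces $Zu=0$, and then $u=0$. Hence $G$ is invertible, $ZG^{-1}\in\mathcal Z$, and $\det G>0$ by connectedness of $\mathcal Z$.

Let $\tilde X$ be the resolvent of $T+tS$. The map $p(q)=x+T(x)+t(q-x)$ is a bijection of $X^{-1}(E)$ onto $\tilde X^{-1}(E)$. It is pointwise Lipschitz, hence Lipschitz on each of countably many Borel pieces, and its derivative is $G$ almost everywhere. By the area formula it preserves null sets in both directions. Differentiating $\tilde X(p(q))=X(q)$ at density points gives $\nabla\tilde X(p(q))=ZG^{-1}$, and the area formula gives (5).

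In the last case $G=tI$ on $L^\perp$, so $G$ is block triangular, which gives (6). □

**2.3 Lemma** (singular directions are vertical). *Let $S_1,S_2\in\mathcal M$. Suppose the resolvent $X$ of $S_1+S_2$ has derivative $Z$ at $q$, and $x=X(q)\in\operatorname{sing}S_1$ with direction $e$. Then $Ze=Z^\top e=0$. In particular, $S_1$ is not differentiable at any point of $\operatorname{sing}S_1$.*

**Proof.** Since $Z$ is monotone, it suffices to show $Z^\top e=0$. Otherwise there is a unit vector $u=Zv$ with $\alpha=\langle u,e\rangle>0$. Put $x_r^\pm=X(q\pm rv/2)=x\pm ru/2+o(r)$. Split $q\pm rv/2-x_r^\pm$ into $s_r^\pm\in S_1(x_r^\pm)$ and an element of $S_2(x_r^\pm)$. Monotonicity of $S_2$ gives

$$\langle s_r^+-s_r^-,x_r^+-x_r^-\rangle\le|v|^2r^2. \tag{7}$$

Let $\theta=\alpha/8$ and $d(r)=r^{-n}|DS_1|(x+r\mathbb B)$. Since $d(r)\to\infty$, there are $r_i\to0$ with $d(\theta r_i)\ge d(r_i)$. On the open unit ball define

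$$T_i(z)=\frac{S_1(x+r_iz)-c_i}{r_id(r_i)},$$

with $c_i$ chosen so that $T_i$ has mean zero. Then $|DT_i|$ has mass at most $1$, and mass at least $\theta^n$ on $\theta\mathbb B$.

By compactness in $BV$, a subsequence converges in $L^1$ and almost everywhere to some $T$. By the definition of $\operatorname{sing}S_1$, the measure $DT$ is $e\otimes e$ times a nonnegative measure that charges $\theta\mathbb B$. Thus $T(z)=c+h(\langle z,e\rangle)e$, where $h$ is nondecreasing and $h(2\theta)>h(-2\theta)$.

The points $(x_{r_i}^\pm,s_{r_i}^\pm)$ rescale to $(z_i^\pm,w_i^\pm)\in\operatorname{gph}T_i$, with $z_i^\pm\to\pm u/2$. Surround each of $\pm u/2$ by a simplex whose vertices are points of convergence. Monotonicity against these vertices shows that the $w_i^\pm$ are bounded. Along a subsequence they converge to vectors $w^\pm$ satisfying $\langle w^\pm-T(z),\pm u/2-z\rangle\ge0$ for almost all $z$. Letting $z\to\pm u/4$ with $\pm\langle z,e\rangle>2\theta$, we obtain

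$$\langle w^+-w^-,u\rangle\ge\alpha\big(h(2\theta)-h(-2\theta)\big)>0.$$

But (7) gives $\langle w_i^+-w_i^-,z_i^+-z_i^-\rangle\le|v|^2/d(r_i)\to0$, a contradiction.

For the last claim take $S_2=0$. If $S_1$ were differentiable at $x$, its resolvent would have the invertible derivative $(I+\nabla S_1(x))^{-1}$ at $x+S_1(x)$. □

## 2.3 Random monotone mappings

The following assumptions are in force from now on.

(a) $(\Xi,\Sigma,P)$ is a complete probability space, $S:\Xi\times U\rightrightarrows\mathbb R^n$ is jointly measurable, and $S(\xi,\cdot)\in\mathcal M$ for every $\xi$.

(b) $\|S(\xi,\cdot)\|\le\kappa(\xi)$, with $\kappa$ integrable.

(c) $\xi_1,\xi_2,\dots$ are independent with law $P$.

Put $S_i=S(\xi_i,\cdot)$, $S^\nu=\nu^{-1}\sum_{i\le\nu}S_i$, and let $\bar S=\mathbb ES(\xi,\cdot)$ be the Aumann expectation. The resolvents are jointly measurable. So are the derivatives, singular sets and directions, which are obtained by countable limiting operations.

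**2.4 Definition** (mean derivative and singular density). *Let $A(x)=\mathbb E\nabla S(\xi,x)$. Consider the finite measure $Q(d\xi,dx)=P(d\xi)\,|D^sS(\xi,\cdot)|(dx)$. Its image under $(\xi,x)\mapsto(x,e(\xi,x))$ is the sum of a measure $dx\,\beta_x(de)$ and a measure lying over a Lebesgue null subset of $U$. This defines the finite measures $\beta_x$ on $\mathbb P$ for almost every $x$.*

Taking expectations in (4) and comparing absolutely continuous parts gives, almost everywhere,

$$\nabla\bar S(x)=A(x)+\int e\otimes e\ \beta_x(de). \tag{8}$$

Fix a Borel set $U_0\subset U$ of full measure such that, at each $x\in U_0$, the mapping $\bar S$ is differentiable, $S(\xi,\cdot)$ is a.s. differentiable, $\mathbb E|\nabla S(\xi,x)|<\infty$, and (8) holds. By (5) with $S=0$ and $T=\bar S$,

$$\mu_{\bar S}|U_0=\det(I+\nabla\bar S)\,dx. \tag{9}$$

The *vertical part* of $\operatorname{gph}\bar S$ is the part over $U\setminus U_0$.

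# 3 Known laws of large numbers

**3.1 Theorem** (graphical LLN, [1, Theorem 4.1]). *Under* (a)–(c), *$\bar S$ is osc and, almost surely, $S^\nu\to\bar S$ graphically on $U$.*

Here the cited theorem is applied to compact sets whose interiors exhaust $U$. In particular $\bar S\in\mathcal M$.

Let $X^\nu$ and $\bar X$ be the resolvents of $S^\nu$ and $\bar S$. Resolvents of maximal extensions are nonexpansive. So graphical convergence implies that each $p\in\Omega_{\bar S}$ eventually lies in $\Omega_{S^\nu}$, and that $X^\nu(p)\to\bar X(p)$. For $p\notin\Omega_{\bar S}$, the points $X^\nu(p)$ have no cluster point in $U$. By dominated convergence, almost surely,

$$\int g(x,y)\,dm_{S^\nu}\to\int g(x,y)\,dm_{\bar S}\qquad\text{for all }g\in C_c(U\times\mathbb R^n). \tag{10}$$

**3.2 Theorem** (U-statistics, [15]). *If $h(\xi_1,\dots,\xi_k)$ is symmetric and integrable, its average over all $k$-element subsets of $\{1,\dots,\nu\}$ converges a.s. to $\mathbb Eh$.*

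**3.3 Theorem** (bounded differences, [16]). *If changing one argument changes $h(\xi_1,\dots,\xi_\nu)$ by at most $C/\nu$, then $|h-\mathbb Eh|\ge\delta$ has probability at most $2e^{-2\nu\delta^2/C^2}$.*

# 4 A strong LLN for areas and tangent planes: General case

**4.1 Theorem** (a.s. convergence of tangent planes). *Assume* (a)–(c). *There is a nonrandom finite measure $m$ on $U\times\mathbb R^n\times\mathcal Z$, with the same $(x,y)$-marginal as $m_{\bar S}$, such that for each Borel set $E\subset U$, almost surely,*

$$m_{S^\nu}|E\to m|E\ \text{ weakly},\qquad \operatorname{area}(S^\nu,E)\to\int_{x\in E}j(Z)\,dm.$$

**Proof.** Call a Borel function $\Phi(x,y,Z)$ *admissible* if $\Phi(\cdot,0,0)$ is bounded and $\Phi(x,\cdot,\cdot)$ is convex and Lipschitz, uniformly in $x$. Fix such a function and put $\mathcal I(T)=\int\Phi\,dm_T$.

*Step 1: deterministic estimates.* Let $T_1,\dots,T_N\in\mathcal M$ satisfy $\|T_i\|\le b$, and put $T_t=\sum t_iT_i$ for $t$ in the unit simplex. Constants $C$ depend on $\Phi$, $U$ and $b$, but not on $N$.

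Lemma 4.2 below represents $m_{T_t}$ as the image of a measure $c_t\lambda$ under a map $(x,y_t,Z_t)$. Neither $\lambda$ nor $x$ depends on $t$, and $\mathbf v(t)=c_t(1,y_t,Z_t)$ is a polynomial in $t$ of degree at most $d=n+1$. Since $|\Omega_{T_t}|\le|U+b\mathbb B|$, we have $\|\mathbf v(t)\|_{L^1(\lambda)}\le C$.

Let $\delta_i$ be the vertices of the simplex. Homogenizing and polarizing, we get

$$\mathbf v(t)=\sum t_{i_1}\cdots t_{i_d}\,\mathbf v_{i_1\dots i_d},\qquad \mathbf v_{i_1\dots i_d}=\frac1{d!}\sum_{\emptyset\ne J\subset\{1,\dots,d\}}(-1)^{d-|J|}|J|^d\,\mathbf v\Big(\frac1{|J|}\sum_{l\in J}\delta_{i_l}\Big). \tag{11}$$

Thus every coefficient has $L^1$-norm at most $C$.

The function $c(1,y,Z)\mapsto c\,\Phi(x,y,Z)$ is convex and Lipschitz on the convex cone given by $c\ge0$, $|y|\le b$, $Z\in\mathcal Z$. Its $\lambda$-integral at $\mathbf v(t)$ is $\mathcal I(T_t)$. Hence

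$$|\mathcal I(T_t)-\mathcal I(T_{t'})|\le C\sum_i|t_i-t_i'|. \tag{12}$$

Applied to the two mappings $T$ and $T+T'/\|T'\|$, this gives

$$|\mathcal I(T+T')-\mathcal I(T)|\le C\|T'\|\qquad(T,T'\in\mathcal M,\ \|T\|\le b,\ \|T'\|\le1). \tag{13}$$

Next let $t^*$ be the vector of frequencies in $l$ independent draws from the distribution $t$. By (11), $\mathbf v(t^*)$ is an average over $d$-tuples of draws. A tuple that uses no draw twice contributes $\mathbf v(t)$ in the mean, and the other tuples form a fraction at most $d^2/l$. So $\|\mathbb E\mathbf v(t^*)-\mathbf v(t)\|_{L^1}\le C/l$, and Jensen's inequality yields

$$\mathcal I(T_t)\le\mathbb E\,\mathcal I(T_{t^*})+C/l. \tag{14}$$

*Step 2: bounded $\kappa$.* Apply (14) to $S_1,\dots,S_\nu$ with equal weights, and take the expectation over the sample. The drawn indices are distinct with probability at least $1-l^2/\nu$. Therefore

$$\limsup_\nu\mathbb E\,\mathcal I(S^\nu)\le\mathbb E\,\mathcal I(S^l)+C/l.$$

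Taking the lower limit in $l$ shows that $\mathbb E\,\mathcal I(S^\nu)$ converges. By (12), replacing one $\xi_i$ changes $\mathcal I(S^\nu)$ by at most $C/\nu$. Theorem 3.3 and the Borel–Cantelli lemma now show that $\mathcal I(S^\nu)$ converges a.s. to a constant.

The first component of (11) gives

$$\mu_{S^\nu}=\nu^{-d}\sum\mu[S_{i_1},\dots,S_{i_d}],$$

where $\mu[\cdots]$ is a signed measure of uniformly bounded variation that depends symmetrically on the displayed mappings alone. Terms with repeated indices contribute $O(1/\nu)$. By Theorem 3.2, the integral of each bounded Borel function against $\mu_{S^\nu}$ converges a.s. to its integral against $\mathbb E\mu[S_1,\dots,S_d]$. By (10), this measure is $\mu_{\bar S}$. So for each Borel $E\subset U$,

$$\mu_{S^\nu}(E)\to\mu_{\bar S}(E)\quad\text{a.s.} \tag{15}$$

*Step 3: integrable $\kappa$.* Split $S$ into $S\mathbf 1_{\{\kappa\le r\}}$ and $S\mathbf 1_{\{\kappa>r\}}$. Almost surely, their sample averages are eventually bounded by $\mathbb E\kappa+1$ and by $\eta_r=\mathbb E[\kappa\mathbf 1_{\{\kappa>r\}}]+1/r$, respectively. By (13) and Step 2, for large $r$ the upper and lower limits of $\mathcal I(S^\nu)$ lie within $C\eta_r$ of a constant, with $C$ independent of $r$. Hence $\mathcal I(S^\nu)$ converges a.s. to a constant. Splitting $\bar S$ in the same way and taking $\Phi=\mathbf 1_E(x)$ extends (15).

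*Step 4: conclusion.* Eventually the measures $m_{S^\nu}$ have bounded mass and live on the compact set $\operatorname{cl}U\times(\mathbb E\kappa+1)\mathbb B\times\mathcal Z$. On that set every polynomial is a difference of continuous admissible functions. So a.s. $m_{S^\nu}$ converges weakly to a nonrandom measure $m$.

By (10), $m$ has the required marginal over $U$. By (15) with $E=U$, it has no mass over the boundary. Finally, given $E$, choose a compact $K$ and an open $O$ with $K\subset E\subset O\subset U$ and $\mu_{\bar S}(O\setminus K)$ small. Then (15) for $O\setminus K$ allows us to replace $\mathbf 1_E$ by a continuous function. This proves the convergence of the restrictions, and (2) gives that of the areas. □

It remains to construct the parametrization. For subdifferentials, related facts are the Steiner formula for Hessian measures [17] and the disintegration along faces in [18]. The last step of the proof uses Gromov's device of parametrizing a Minkowski sum by a sum of gradient maps [19].

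**4.2 Lemma** (common parametrization). *Let $T_1,\dots,T_N\in\mathcal M$ and $T_t=\sum t_iT_i$ for $t\in\mathbb R^N_+$. There are a $\sigma$-finite measure $\lambda$ and measurable functions $x$, $y_t$, $c_t$, $B_t$ on its space such that:*

(i) *$x$ does not depend on $t$, $y_t$ is affine in $t$, and the scalar $c_t$ and the matrix $B_t$ are polynomials in $t$ of degree at most $n$;*

(ii) *for each $t$, $\lambda$-almost everywhere, $y_t\in T_t(x)$, $c_t\ge0$ and $B_t=c_tZ_t$ with $Z_t\in\mathcal Z$;*

(iii) *$m_{T_t}$ is the image of $c_t\lambda$ under $(x,y_t,Z_t)$.*

**Proof.** *Step 1: a polynomial measure.* For a bounded maximal monotone mapping $R$ on a Euclidean space $L$, with resolvent $X$, put

$$\mathbf M(R)(E)=\int_{X^{-1}(E)}(1,\nabla X)\,dr.$$

If $L=\{0\}$, then $dr$ is the unit mass. The restriction of $\mathbf M(R)$ to a Borel set $E$ depends only on $R|_E$, since Lipschitz maps have the same derivative almost everywhere on a set where they agree.

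We claim that $\theta\mapsto\mathbf M(\sum\theta_lR_l)$ is a polynomial on $\theta\ge0$, of degree at most $\dim L$. For smooth mappings this holds because

$$\mathbf M(R)=\big(\det(I+\nabla R),\operatorname{adj}(I+\nabla R)\big)\,dx.$$

In general, mollify. The resolvents converge locally uniformly and their derivatives converge weak*, so the measures converge vaguely. The interpolation identities that characterize polynomials of a given degree pass to the limit.

*Step 2: slices.* Extend the $T_i$ to bounded maximal monotone mappings on $\mathbb R^n$, and let $X_t$ be the resolvent of $T_t$. Let $W_x$ be the subspace parallel to the affine hull of $\sum_iT_i(x)$. Partition $U$ into finitely many Borel sets, on each of which $W_x$ is complementary to a fixed coordinate subspace $L$. It suffices to treat one such set $E$.

Put $V=L^\perp$. For $x\in E$ define

$$K_t(x)=P_V\big(x+T_t(x)\big),\qquad \mathcal D_x=\{w=(t,v):\ t\ge0,\ v\in K_t(x)\},$$

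and let $E_w=\{x\in E:w\in\mathcal D_x\}$. Each $\mathcal D_x$ is convex, with nonempty interior in $\mathbb R^N\times V$. After a further countable partition, we may assume that all the $\mathcal D_x$ contain one full-dimensional simplex $\mathcal D$.

For $w=(t,v)$ and $r,r'\in L$,

$$|X_t(r+v)-X_t(r'+v)|^2\le\langle P_LX_t(r+v)-P_LX_t(r'+v),\,r-r'\rangle.$$

So $r\mapsto P_LX_t(r+v)$ is the resolvent of a bounded maximal monotone mapping $R_w$ on $L$, and its value determines $X_t(r+v)$.

For $x\in E_w$, this resolvent therefore takes the value $P_Lx$ at exactly one point. Given any $a_i\in T_i(x)$, that point is the unique $r\in L$ with $r+v\in x+\sum t_ia_i+W_x$. Denote it by $r_x(w)$; it is affine in $w$. Consequently $P_L$ is injective on $E_w$, and $R_w(P_Lx)=\{r_x(w)-P_Lx\}$ for $x\in E_w$.

For Borel $E'\subset E_w$ put $\mathbf M_w(E')=\mathbf M(R_w)(P_LE')$. If $w=\sum\theta_lw_l$ is a convex combination and $E'\subset\bigcap_lE_{w_l}$, then $R_w=\sum\theta_lR_{w_l}$ on $P_LE'$. By Step 1, $\mathbf M_w(E')$ is then polynomial in $\theta$.

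Apply this to the vertices of $\mathcal D$, and choose a finite measure $\lambda_0$ on $E$ that dominates the coefficients. We obtain polynomials $c_x(w)$ and $B_x(w)$, of degree at most $\dim L$, such that

$$\mathbf M_w=\big(c_x(w),B_x(w)\big)\,\lambda_0(dx)\quad\text{on }E_w \tag{16}$$

for $w\in\mathcal D$. In fact (16) holds for every $w$. Indeed, on a given $E'\subset E_w$, both sides are polynomial along the segment from an interior point of $\mathcal D$ to $w$, and they agree on an initial piece of it.

*Step 3: reassembling the slices.* Fix $t$. By (16) and Fubini's theorem, the one-to-one map $p\mapsto(X_t(p),P_Vp)$ carries Lebesgue measure on $X_t^{-1}(E)$ to

$$\mathbf 1_{\{v\in K_t(x)\}}\,c_x(t,v)\,dv\,\lambda_0(dx).$$

In these coordinates $y=r_x(t,v)+v-x$, and $Z=\nabla X_t(p)$ satisfies $Z_L=B_x(t,v)/c_x(t,v)$ almost everywhere.

The points $x$ for which $K_t(x)$ has empty interior in $V$ carry no mass. For the other points, the affine hull of $T_t(x)$ is parallel to $W_x$. Since $X_t$ is constant on $x+T_t(x)$, both $Z$ and $Z^\top$ vanish on $W_x$. Hence $Z=D_xZ_LD_x^\top$, where $D_x:L\to W_x^\perp$ is the inverse of $P_L|_{W_x^\perp}$.

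*Step 4: a fixed domain.* Let $h_{i,x}$ be the convolution of the support function of $P_VT_i(x)$ with the standard Gaussian density on $V$. Substitute

$$v=v_t(x,u)=P_Vx+\sum_it_i\nabla h_{i,x}(u)\in K_t(x),\qquad u\in V.$$

Suppose $K_t(x)$ has interior. Then $\sum t_ih_{i,x}$ has positive definite Hessian and differs by a bounded amount from the support function of $P_VT_t(x)$. So $v_t(x,\cdot)$ is a diffeomorphism of $V$ onto $\operatorname{int}K_t(x)$. If $K_t(x)$ has no interior, the Jacobian of $v_t(x,\cdot)$ vanishes.

In both cases this Jacobian $g_t(x,u)$ is a polynomial in $t$ of degree at most $\dim V$. The lemma follows with $\lambda=\lambda_0\otimes du$ and

$$y_t=r_x(t,v_t)+v_t-x,\qquad c_t=g_t\,c_x(t,v_t),\qquad B_t=g_t\,D_xB_x(t,v_t)D_x^\top.\qquad\square$$

# 5 The limit off the vertical part

For $\mathbf e=(e_1,\dots,e_k)\in\mathbb P^k$, put $\Delta(\mathbf e)=|e_1\wedge\dots\wedge e_k|^2$ and $L=L(\mathbf e)=\{e_1,\dots,e_k\}^\perp$. For $k=0$, put $\Delta=1$ and $L=\mathbb R^n$. Every matrix $M$ and finite measure $\beta$ satisfy

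$$\det\Big(M+\int e\otimes e\ d\beta\Big)=\sum_{k=0}^n\frac1{k!}\int\Delta(\mathbf e)\,\det M_L\ \beta^k(d\mathbf e). \tag{17}$$

To see this, expand the determinant about $M$ by Taylor's formula. The function $\det(M+\sum t_ie_i\otimes e_i)$ is affine in each $t_i$. Its mixed derivative of order $k$ is therefore $\lim_{t\to\infty}t^{-k}\det(M+t\sum e_i\otimes e_i)=\Delta(\mathbf e)\det M_L$.

**5.1 Theorem** (limiting tangent planes). *Assume* (a)–(c). *For Borel $\Phi\ge0$, with $A=A(x)$,*

$$\int_{x\in U_0}\Phi\,dm=\int_{U_0}\sum_{k=0}^n\frac1{k!}\int\Phi\big(x,\bar S(x),(I+A_L)^{-1}P_L\big)\det(I+A_L)\,\Delta(\mathbf e)\,\beta_x^k(d\mathbf e)\,dx. \tag{18}$$

The matrix $(I+A_L)^{-1}P_L$ represents the plane $\{(u,Au+w):u\in L,\ w\in L^\perp\}$. This plane is vertical in the directions $e_1,\dots,e_k$ and has slope $A_L$ in the others.

**Proof.** Let $\tilde m$ be the measure defined by the right side of (18). By (8), (9) and (17), its $x$-marginal is $\mu_{\bar S}|U_0$. This is also the $x$-marginal of $m|U_0$. So it suffices to prove $\int\Phi\,dm\ge\int\Phi\,d\tilde m$ for continuous $\Phi\ge0$ on $\mathbb R^{2n}\times\mathcal Z$.

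*Step 1: compact parts of the singular sets.* Call a measurable set $F\subset\Xi\times U$ a *core of level $b$* if each section $F(\xi)$ is a compact subset of $\operatorname{sing}S(\xi,\cdot)$ on which $e(\xi,\cdot)$ is continuous, and $F(\xi)=\emptyset$ whenever $\kappa(\xi)>b$. Define $\beta_x^F$ as in Definition 2.4, with $Q$ restricted to $F$.

By the monotone class theorem, every measurable subset of $\Xi\times U$ can be approximated from inside, in $Q$-measure, by measurable sets with compact sections. As in the proof of Lusin's theorem, apply this to the level sets of simple functions that converge uniformly to $e$. Taking finite unions, we obtain an increasing sequence of cores that exhausts $Q$, with levels tending to infinity. Along this sequence $\beta_x^F\uparrow\beta_x$ for almost every $x$.

Fix one core $F$ of level $b$, and let $U_b=\{x\in U_0:\mathbb E|\nabla S(\xi,x)|\le b\}$.

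*Step 2: disjoint pieces of the graph.* Let $J\subset\{1,\dots,\nu\}$ have $k\le n$ elements. Put

$$S_J=\sum_{i\in J}S_i,\qquad T_J=\nu^{-1}\sum_{i\notin J}S_i,$$

so that $S^\nu=T_J+\nu^{-1}S_J$. Let $X_J$ be the resolvent of $S_J$. Let $F_J$ be the set of points of $\bigcap_{i\in J}F(\xi_i)$ at which the directions $\mathbf e(x)=(e(\xi_i,x))_{i\in J}$ are linearly independent, with $F_\emptyset=U$. The set $\Omega_J=X_J^{-1}(F_J\cap U_b)$ has measure at most $|U+nb\mathbb B|$.

By Lemma 2.3, for almost every $q\in X_J^{-1}(F_J)$ the matrix $Z=\nabla X_J(q)$ satisfies $Z=P_LZP_L$, where $L=L(\mathbf e(X_J(q)))$. Define

$$\rho_J(E)=\int_{X_J^{-1}(E\cap F_J)}\det Z_L\,dq.$$

By independence and Fubini's theorem, a.s. all $S_i$ with $i\notin J$ are differentiable at $X_J(q)$ for almost every $q\in\Omega_J$. The subsets of the $F_J$ on which all these $S_i$ are differentiable are disjoint for different $J$, by the last claim of Lemma 2.3. So Lemma 2.2 gives

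$$\int\Phi\,dm_{S^\nu}\ge\sum_{k=0}^n\nu^{-k}\sum_{|J|=k}\int_{\Omega_J}\Psi\Big(x,\ T_J(x)+\frac{q-x}\nu,\ \nabla T_J(x),\ \frac1\nu,\ Z,\ L\Big)dq, \tag{19}$$

where $x=X_J(q)$ and, in the notation of (6),

$$\Psi(x,y,M,t,Z,L)=\Phi(x,y,Z_LG_L^{-1}P_L)\det G_L.$$

On the set where $M$ is monotone and $Z=P_LZP_L\in\mathcal Z$, the function $\Psi\ge0$ extends continuously to $t=0$, with value

$$\Phi\big(x,y,(I+M_L)^{-1}P_L\big)\det(I+M_L)\det Z_L.$$

This is clear where $\det Z_L\ne0$. Where $\det Z_L=0$, the factor $\Phi$ stays bounded and $\det G_L\to0$.

For $x\in U_b$, the points $(x,\bar S(x),A(x),0,Z,L)$ lie in a compact set. Hence for each $\eta>0$ there is $C_\eta$ such that

$$\Psi(x,y,M,t,Z,L)\ge\Psi(x,\bar S(x),A(x),0,Z,L)-\eta-C_\eta\big(|y-\bar S(x)|+|M-A(x)|+t\big). \tag{20}$$

*Step 3: averaging the other summands.* Put $\zeta_i=(S_i-\bar S,\nabla S_i-A)$ and, for fixed $k$,

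$$Y_\nu=\binom\nu k^{-1}\sum_{|J|=k}\int_{\Omega_J}\Big|\frac1{\nu-k}\sum_{i\notin J}\zeta_i(X_J(q))\Big|\,dq.$$

Let $k<l\le\nu$. The mean over $i\notin J$ is the average of the means over $J'\setminus J$, where $J'\supset J$ has $l$ elements. So $Y_\nu$ is at most the U-statistic with kernel $Y_l$, and Theorem 3.2 gives $\limsup_\nu Y_\nu\le\mathbb EY_l$ a.s.

For each $x\in U_b$, the $\zeta_i(x)$ are independent, identically distributed and centered, with first moments bounded uniformly in $x$. Condition on $(\xi_i)_{i\in J}$ and use the LLN in $L^1$ and dominated convergence. This gives $\mathbb EY_l\to0$, so $Y_\nu\to0$ a.s.

Insert (20) into (19), noting that $|q-x|\le nb$. The remaining main terms are U-statistics with bounded kernels, multiplied by $\nu^{-k}\binom\nu k\to1/k!$. Letting $\nu\to\infty$ and then $\eta\to0$, we obtain

$$\int\Phi\,dm\ge\sum_{k=0}^n\frac1{k!}\,\mathbb E\int_{U_b}\Phi\big(x,\bar S(x),(I+A_L)^{-1}P_L\big)\det(I+A_L)\ \rho_{\{1,\dots,k\}}(dx).$$

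Here $\rho_\emptyset$ is Lebesgue measure, and the next lemma bounds the other terms from below. Letting $F$ and $b$ increase then completes the proof by monotone convergence. □

**5.2 Lemma** (intersections of singular sets). *Let $F$ be a core, $1\le k\le n$ and $J=\{1,\dots,k\}$. For every Borel $h\ge0$,*

$$\mathbb E\int h(x,\mathbf e(x))\,\rho_J(dx)\ \ge\ \int_U\int h(x,\mathbf e)\,\Delta(\mathbf e)\,(\beta_x^F)^k(d\mathbf e)\,dx.$$

**Proof.** Both sides define finite measures on $U\times\{\Delta>0\}$. We may therefore take $h$ continuous, with compact support in that set.

Fix the sample. Let $\beta_{i,x}^\varepsilon$ be the image under $z\mapsto e(\xi_i,z)$ of the measure $\varphi_\varepsilon(x-z)\mathbf 1_{F(\xi_i)}(z)\,|D^sS_i|(dz)$. By (4), at points farther than $\varepsilon$ from the boundary of $U$,

$$\nabla(S_J)_\varepsilon(x)=M(x)+\sum_{i\le k}\int e\otimes e\ d\beta_{i,x}^\varepsilon$$

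with $M(x)$ monotone.

For $t>0$, expand $\det(I+t\nabla(S_J)_\varepsilon)$ by (17). All terms are nonnegative, and $\det(I+tM_L)\ge1$. Keeping only the terms that use each index $i\le k$ exactly once, we get

$$\det\big(I+t\nabla(S_J)_\varepsilon(x)\big)\ge t^k\int\Delta(\mathbf e)\,\beta_{1,x}^\varepsilon(de_1)\cdots\beta_{k,x}^\varepsilon(de_k).$$

Let $\gamma^\varepsilon=\Delta(\mathbf e)\,\beta_{1,x}^\varepsilon(de_1)\cdots\beta_{k,x}^\varepsilon(de_k)\,dx$. Taking $t=1$ shows that its mass is at most $|U+kb\mathbb B|$, where $b$ is the level of $F$.

Let $\gamma$ be any vague limit of $\gamma^\varepsilon$ along a sequence $\varepsilon\to0$. Apply (3) to compact neighborhoods shrinking to a compact set $K\subset U$. This yields

$$\gamma(K\times\mathbb P^k)\le t^{-k}\mu_{tS_J}(K). \tag{21}$$

If $K\subset F_J$, Lemma 2.2 with $T=0$ shows that the right side equals

$$\int_{X_J^{-1}(K)}\det\big(Z_L+t(I-Z_L)\big)\,dq,$$

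which tends to $\rho_J(K)$ as $t\to0$.

The sets $F(\xi_i)$ are compact and the directions are continuous on them. So $\gamma$ is carried by the points $(x,\mathbf e(x))$ with $x\in\bigcap_iF(\xi_i)$. Since $h$ vanishes where $\Delta=0$, it follows that

$$\limsup_{\varepsilon\to0}\int h\,d\gamma^\varepsilon\le\int h(x,\mathbf e(x))\,\rho_J(dx).$$

Take expectations along a sequence $\varepsilon\to0$. The reverse Fatou lemma and independence give

$$\mathbb E\int h(x,\mathbf e(x))\,\rho_J(dx)\ge\limsup_{\varepsilon\to0}\int\!\!\int h\,\Delta\ d(\mathbb E\beta_{1,x}^\varepsilon)^k\,dx.$$

Finally, $\mathbb E\beta_{1,x}^\varepsilon\ge\int\varphi_\varepsilon(x-z)\beta_z^F\,dz$. By Lebesgue's differentiation theorem, the latter measure converges weakly to $\beta_x^F$ for almost every $x$. Fatou's lemma finishes the proof. □

Put $a(M)=\det(I+M^\top M)^{1/2}$, and let $a^*(x)$ be the sum under the outer integral in (1).

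**5.3 Corollary** (limiting area). *Assume* (a)–(c), *and suppose that $\operatorname{gph}\bar S$ has no vertical part. For each Borel $E\subset U$, almost surely, $\operatorname{area}(S^\nu,E)\to\int_Ea^*\,dx$. Moreover, on $U_0$,*

$$a(\nabla\bar S)\ \le\ a^*\ \le\ \det(I+\nabla\bar S)\ \le\ 2^{n/2}\,a(\nabla\bar S).$$

*The first inequality is strict exactly where $\beta_x\ne0$. The second is an equality where $A(x)=0$.*

**Proof.** The measure $m$ has no mass over $U\setminus U_0$, and

$$j\big((I+A_L)^{-1}P_L\big)=a(A_L)/\det(I+A_L).$$

So the limit follows from Theorems 4.1 and 5.1. The last two inequalities and the case $A(x)=0$ follow from (17) and the bounds on $j$ in (2).

For the first inequality, let $\tau(M)=\bigwedge_i(b_i,Mb_i)$, where $(b_i)$ is a positively oriented orthonormal basis. Then $|\tau(M)|=a(M)$. The proof of (17) gives

$$\tau(\nabla\bar S)=\sum_k\frac1{k!}\int\tau_k(\mathbf e)\,\beta_x^k(d\mathbf e),\qquad \tau_k(\mathbf e)=\lim_{t\to\infty}t^{-k}\tau\Big(A+t\sum_ie_i\otimes e_i\Big).$$

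In a basis adapted to $L\oplus L^\perp$ one finds $|\tau_k(\mathbf e)|=\Delta(\mathbf e)\,a(A_L)$. The inequality is thus the triangle inequality.

The coefficient of $\bigwedge_i(b_i,0)$ is $1$ in $\tau_0$ and is $0$ in the nonzero vectors $\tau_1(e)$. These vectors are therefore not parallel, and the inequality is strict when $\beta_x\ne0$. When $\beta_x=0$, equality is immediate. □

**5.4 Corollary** (consistency criterion). *Under the assumptions of Corollary 5.3, the following are equivalent:*

(i) *$\operatorname{area}(S^\nu,U)\to\operatorname{area}(\bar S,U)$ a.s.;*

(ii) *almost surely, $\nabla X^\nu\to\nabla\bar X$ in measure on $\Omega_{\bar S}$;*

(iii) *$\nabla\bar S(x)=\mathbb E\nabla S(\xi,x)$ for almost every $x$;*

(iv) *$S(\xi,\cdot)\in W^{1,1}(U)$ for almost every $\xi$.*

The link between (i) and (ii) is in the spirit of Reshetnyak's continuity theorem [20, Theorem 2.39]. Conditions (iii) and (iv) say when they hold.

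**Proof.** We show that each statement is equivalent to $\beta_x=0$ almost everywhere. For (i) this is Corollary 5.3. For (iii), take traces in (8).

Statement (ii) is equivalent to $m=m_{\bar S}$, because a bounded sequence converges in measure to a function exactly when its Young measure is the point mass at that function. If $\beta_x=0$ almost everywhere, (18) gives $m=m_{\bar S}$. Otherwise $m$ charges the singular matrices, while $m_{\bar S}$ does not.

Statement (iv) says that $Q=0$. By (4), the $x$-marginal of $Q$ is $\beta_x(\mathbb P)\,dx+|D^s\bar S|$. Apply (21), with $k=t=1$, to the nonrandom mapping $\bar S$. It gives $|D^s\bar S|\le\mu_{\bar S}$. Since $\mu_{\bar S}$ is absolutely continuous, $D^s\bar S=0$, and the claim follows. □

The assumption on the vertical part cannot be dropped from this corollary. If $P$ has finite support, (12) gives $m=m_{\bar S}$, however singular the sampled mappings are.

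**5.5 Example** (sharpness). *Every monotone matrix $A$ and finite measure $\beta\ne0$ on $\mathbb P$ occur as constant values of $A(x)$ and $\beta_x$, with $\bar S$ affine and every $S(\xi,\cdot)$ single-valued and continuous. The ratio $2^{n/2}$ is attained. For $n=2$, the limiting area is not determined by $\bar S$ and $A$.*

**Detail.** Let $g$ be the Cantor function, extended by $g(s+1)=g(s)+1$. Let the unit vector $e$ have a direction distributed as $\beta/\beta(\mathbb P)$, and let $\sigma$ be independent of $e$ and uniform on $[0,1]$. Put

$$S(\xi,x)=Ax+\beta(\mathbb P)\,g(\langle e,x\rangle-\sigma)\,e.$$

The translates of $dg$ average to Lebesgue measure. So $A(x)=A$, $\beta_x=\beta$, and $\bar S$ is affine. If $A=0$ and $\int e\otimes e\,d\beta=I$, then $a^*=2^n$ while $a(\nabla\bar S)=2^{n/2}$.

Now let $n=2$ and $A=\operatorname{diag}(2,0)$. Unit masses on the two axes give $a^*=2+2\sqrt5$. Unit masses on the two diagonals give $a^*=1+2\sqrt2+\sqrt5$. In both cases $\nabla\bar S=\operatorname{diag}(3,1)$, and adding a constant makes the two expectations equal. □

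**5.6 Example** (multivalued summands with no excess area). *Let $n\ge2$ and $S(\xi,\cdot)=\partial|\cdot-\,\xi|$, where $\xi$ has a smooth density with compact support in $U$. Almost every sampled graph contains a vertical $n$-dimensional ball, yet* (i) *and* (ii) *of Corollary 5.4 hold.*

**Detail.** The expectation is smooth, and $x/|x|$ is locally in $W^{1,1}$ when $n\ge2$. □

# References

[1] Norkin V.I., Wets R.J-B., On a strong graphical law of large numbers for random semicontinuous mappings, Vestnik St. Petersburg Univ., Ser. 10 (2013), no. 3, 102–111.

[2] Artstein Z., Vitale R.A., A strong law of large numbers for random compact sets, Ann. Probab., 3 (1975), 879–882.

[3] Shapiro A., Xu H., Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions, J. Math. Anal. Appl., 325 (2007), 1390–1399.

[4] Salim A., A strong law of large numbers for random monotone operators, arXiv:1910.04405.

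[5] Davis D., Drusvyatskiy D., Graphical convergence of subgradients in nonconvex optimization and learning, arXiv:1810.07590.

[6] Tian L., Royset J.O., Lipschitzian SLLNs for random functions, arXiv:2607.20411.

[7] Tian L., Royset J.O., Failure of uniform laws of large numbers for subdifferentials and beyond, arXiv:2511.16568.

[8] Le T., Graphical stability of set-valued integrals under measure perturbations, arXiv:2607.19035.

[9] Alberti G., Ambrosio L., A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z., 230 (1999), 259–316.

[10] Areces F., Duchi J.C., Sommers M., Random tilts to find stationary points in stochastic convex optimization, arXiv:2609.17798.

[11] Knight K., Asymptotics of the regression quantile basic solution under misspecification, Appl. Math., 53 (2008), 223–234.

[12] Rockafellar R.T., Wets R.J-B., Variational Analysis. Springer, 1998.

[13] Bauschke H.H., Combettes P.L., Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Springer, 2017.

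[14] Alberti G., Rank one property for derivatives of functions with bounded variation, Proc. Roy. Soc. Edinburgh Sect. A, 123 (1993), 239–274.

[15] Hoeffding W., The strong law of large numbers for U-statistics, Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

[16] McDiarmid C., On the method of bounded differences. In "Surveys in Combinatorics", Cambridge University Press, 1989, 148–188.

[17] Colesanti A., Hug D., Hessian measures of semi-convex functions and applications to support measures of convex bodies, Manuscripta Math., 101 (2000), 209–238.

[18] Caravenna L., Daneri S., The disintegration of the Lebesgue measure on the faces of a convex function, J. Funct. Anal., 258 (2010), 3604–3661.

[19] Gromov M., Convex sets and Kähler manifolds. In "Advances in Differential Geometry and Topology", World Scientific, 1990, 1–38.

[20] Ambrosio L., Fusco N., Pallara D., Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, 2000.

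**Summary.** We study sample averages of independent, identically distributed, convex-valued, outer semicontinuous monotone mappings with an integrable bound, on a bounded open convex subset of $\mathbb R^n$. The areas of their graphs and the distributions of their tangent planes converge almost surely to nonrandom limits. Off the vertical part of the graph of the expectation, we compute the limit from the mean pointwise derivative and the mean directional density of the singular derivative. When that graph has no vertical part, the limiting area equals its area exactly when almost every sampled mapping is in $W^{1,1}$. In the same case the limiting area is at most $2^{n/2}$ times that area, and this constant is sharp.

**Keywords:** random monotone mappings, strong law of large numbers, graphical convergence, area, varifolds, Young measures.
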